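\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\SFP}{\mathsf{P}}
\newcommand{\SFR}{\mathsf{R}}
\newcommand{\tp}{^\intercal}

\title{A Short Proof of Asymptotic Normality for Stochastic Approximation with Iterate-Dependent Markovian Data}
\author{Claude}
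\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Luo, Wang and Zhang base inference for reinforcement learning with instrumental variables on a central limit theorem for projected stochastic approximation. In that theorem the data are Markovian, their transition kernel depends on the iterate, and the minibatch size may grow with the horizon. We give a short, self-contained proof. An elementary inequality compares the algorithm with its linearization on the whole parameter set, so that neither convergence nor a mean-square rate has to be established first. The Gaussian limit then follows from a scalar recursion for characteristic functions. One argument covers every batch size, and it extends the range of learning-rate exponents from $(\frac12,1]$ to $(0,1]$.

\medskip
\noindent\textbf{Keywords:} Stochastic Approximation, Central Limit Theorem, Controlled Markov Chain, Minibatch, Poisson Equation

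\medskip
\noindent\textbf{JEL Codes:} C10
\end{abstract}

\section{Introduction}

A firm that learns a policy while operating it changes its own data. Each revision of the policy alters the law of the next observations, and those observations drive the next revision. To attach a standard error to the learned policy, one needs a central limit theorem (CLT) that allows for this feedback.

Theorem~1 of \citet{LLWZ}, henceforth LLWZ, is such a result for stochastic approximation (SA). Its proof is long. It starts from six lemmas proved in a separate manuscript, among them a mean-square rate and a concentration bound for the entire trajectory. It then splits the error into five terms and verifies a martingale CLT by expanding fourth moments and estimating autocovariances lag by lag. Small minibatches require a further regrouping of the data, which is given in outline. We show that all of these steps can be avoided.

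\subsection{Main Contributions}

First, we remove the preliminary stability analysis. The error of linearization is usually bounded by the squared error of the \emph{nonlinear} iterate, which must therefore be estimated beforehand. Lemma~\ref{lem:compare} bounds its effect by the square of the \emph{linear} iterate instead. The second moment of the linear iterate is immediate from the orthogonality of martingale differences, and it also controls the projection.

Second, we obtain the Gaussian limit without a martingale CLT, a law of large numbers for the quadratic variation, or asymptotics of matrix products. The distance between the characteristic function of the linear iterate and its Gaussian target obeys the same scalar recursion as the two other quantities that we estimate.

Third, all bounds are uniform in the batch size, so no regrouping is needed. The growth condition on the batch size is used only when passing to the limit.

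\subsection{Related Works}

We know of no proof other than that of LLWZ that covers their theorem with growing batches. For a fixed batch size, the closest result is that of \citet{Fort15}, who combines a linear approximation, two Poisson equations and the martingale CLT. Her theorem holds conditionally on convergence of the iterates, which must be shown separately. \citet[Ch.~10]{KushnerYin03} and \citet{Borkar21} pass through stability estimates and a diffusion limit. The recent quantitative CLTs of \citet{KongSrikant26} and \citet{ZhangXie26} concern a fixed kernel, and their general theorems take moment bounds on the iterates as a hypothesis. \citet{LiLuoZhang26} prove mean-square and trajectory bounds for iterate-dependent kernels.

Most of our ingredients are known. The Poisson decomposition of the noise is due to M\'etivier and Priouret; see \citet{BMP90}, and \citet{Care19} for regularity in the parameter. Subtracting an auxiliary noise process and treating the difference pathwise is the device of \citet{BravoCominetti24} and \citet{Chandak26} for finite-time bounds. Lemma~\ref{lem:chung} is a form of the lemma of \citet{Chung54}. A recursion for characteristic functions appears in \citet{Fabian68}, and we use it with a truncation of the Fourier metric of \citet{GTW95}. The identity \eqref{eq:telescope} is the kernel replacement used by LLWZ and by \citet{LiLuoZhang26}. What we add is the global comparison in Lemma~\ref{lem:compare}, which we have not seen elsewhere, and the short route to the theorem that it permits.

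Section~\ref{sec:analysis} states the theorem and explains the argument, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. Appendix~\ref{app:examples} concerns the reading of the hypotheses and is not used in the proof.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Problem Setup}

The data $W_t$ take values in a Borel subset $\calW$ of a Euclidean space. Given a minibatch size $B$, a starting point $\theta_0\in\Theta\subset\Real^d$ and a fixed initial state $W_0=w_0$, the algorithm is
\begin{equation}\label{eq:SA}
\theta_{k+1}=\Pi_\Theta(\theta_k+\Delta_k),\qquad
\Delta_k\coloneqq\frac{\alpha_k}{B}\sum_{t=kB}^{(k+1)B-1}G(W_t,\theta_k)+M_k .
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection, $M_k$ is a residual, and $\alpha_k=\alpha_0k^{-\delta}$ for $k\ge1$, with $\alpha_0>0$. We call $\{kB,\dots,(k+1)B-1\}$ \emph{batch} $k$. During this batch the data move according to a Markov kernel $\SFP_{\theta_k}$. We write $\SFP f(w)=\int f(w')\,\SFP(\mathrm{d}w'|w)$ and $\nu f=\int f\,\mathrm{d}\nu$. All functions and kernels are jointly measurable, and matrices carry the operator norm.

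\subsection{Key Assumptions}

The constants in the following assumptions do not depend on $B$.

\begin{assumption}\label{as:chain}
The set $\Theta$ is compact and convex. There is a filtration $(\F_t)$ for which $W_t$ is $\F_t$-measurable and $\theta_k$ is $\F_{kB}$-measurable. With $U(w)\coloneqq1+\|w\|^4$, the following hold for all $|f|\le U$ and $\theta,\theta'\in\Theta$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=0pt]
\item $\pr(W_{t+1}\in\cdot\mid\F_t)=\SFP_{\theta_k}(\cdot|W_t)$ for $t$ in batch $k$.
\item $\SFP_\theta$ has a stationary law $\nu_\theta$ and is geometrically ergodic uniformly in $\theta$: for some $\rho\in(0,1)$, $|\SFP_\theta^nf-\nu_\theta f|\le C_U\rho^nU$ for all $n\ge0$.
\item $|\SFP_\theta f-\SFP_{\theta'}f|\le L_\nu\|\theta-\theta'\|U$.
\item $\E U(W_t)\le K_UU(w_0)$ for all $t\ge0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:G}
For all $w\in\calW$ and $\theta,\theta'\in\Theta$, we have $\|G(w,\theta)\|\le L(1+\|w\|)$ and $\|G(w,\theta)-G(w,\theta')\|\le L(1+\|w\|)\|\theta-\theta'\|$.
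\end{assumption}

\begin{assumption}\label{as:mean}
Let $\bar G(\theta)\coloneqq\nu_\theta G(\cdot,\theta)$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=0pt]
\item $\bar G(\theta^*)=0$ for some $\theta^*$ in the interior of $\Theta$.
\item $(\theta-\theta^*)\tp\bar G(\theta)\le-\psi\|\theta-\theta^*\|^2$ on $\Theta$, where $\psi>0$.
\item $\|\bar G(\theta)-\Lambda^*(\theta-\theta^*)\|\le C_r\|\theta-\theta^*\|^2$ on $\Theta$, where $\Lambda^*\coloneqq\nabla\bar G(\theta^*)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:M}
$\E\|M_k\|\le C_M\alpha_k^2$ for all $k$.
\end{assumption}

These are Assumptions~1--4 of LLWZ with some conditions deleted. In particular, we do not need $\bar G$ to be twice differentiable, and we keep only one of their three moment bounds on $M_k$.

\begin{remark}\label{rem:reading}
We have made two of their conventions explicit. They treat $\Pi_\Theta$ as a single-valued map, which presupposes that $\Theta$ is convex. They also write condition (iv) for products of the kernels along arbitrary parameter sequences, and in the first display of their supplement they apply it to the sequence that the algorithm generates. We have stated it in this applied form. Appendix~\ref{app:examples} shows that the theorem is false if either convention is dropped.
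\end{remark}

\subsection{Asymptotic Normality}

Let $\Sigma^*(l)\coloneqq\Cov[G(W_0,\theta^*),G(W_l,\theta^*)]$, computed for the stationary chain with kernel $\SFP_{\theta^*}$. Put $\iota\coloneqq\ind\{\delta=1\}$ and
\begin{equation}\label{eq:Gamma}
\Sigma^*\coloneqq\Sigma^*(0)+\sum_{l\ge1}\bigl(\Sigma^*(l)+\Sigma^*(l)\tp\bigr),\qquad
\Gamma^*\coloneqq\alpha_0\int_0^\infty e^{\iota s/\alpha_0}\,e^{s\Lambda^*}\Sigma^*(e^{s\Lambda^*})\tp\,\mathrm{d}s .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:chain}--\ref{as:M} hold and let $\delta\in(0,1]$, with $\psi\alpha_0>2$ if $\delta=1$. If $B=B(T)$ satisfies $B/T^{\frac{\delta}{1+\delta}}\to0$, then
\[
(B^{1-\delta}T^\delta)^{\frac12}\bigl(\theta_{\lfloor T/B\rfloor}-\theta^*\bigr)\rightsquigarrow\mathcal{N}(0,\Gamma^*)\quad\text{as }T\to\infty .
\]
\end{theorem}

The case $\delta\in(\frac12,1]$ is Theorem~1 of LLWZ. To describe the proof, take $\theta^*=0$. The Poisson equation extracts from batch $k$ a martingale difference $\xi_k$ of order one. We compare $\theta_k$ with $Y_k/\sqrt B$, where $Y_{k+1}=(I+\alpha_k\Lambda^*)Y_k+\alpha_k\xi_k$. The comparison rests on the deterministic inequality
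\[
\|x+\alpha\bar G(x)-(I+\alpha\Lambda^*)z\|\le(1-\mu\alpha)\|x-z\|+C\alpha\|z\|^2,
\]
which holds for any fixed $\mu<\psi$, all small $\alpha$, and \emph{all} $x\in\Theta$ and $z\in\Real^d$. If $z$ is much smaller than $x-z$, then $x-z$ is close to $x$, and Assumption~\ref{as:mean}(ii) contracts it. Otherwise $\|x\|\le C\|z\|$, and the Taylor remainder is at most $C\|z\|^2$.

Three quantities then satisfy a recursion $s_{k+1}\le(1-\mu\alpha_k)s_k+\alpha_kb_k$, which forces $s_k=O(b_k)$. They are the second moment of $Y_k$, the mean error of the linear approximation, and a Fourier distance from $Y_k$ to a Gaussian law.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of LLWZ, consistency, the rate of convergence and the linear approximation all follow from one inequality. The argument never requires the projection to become permanently inactive, and it does not use $\sum_k\alpha_k^2<\infty$. It does use the global inward drift in Assumption~\ref{as:mean}(ii). Problems with several stable roots would need an additional localization step.

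\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}\label{app:lemmas}

Translate $\Theta$ so that $\theta^*=0$, and abbreviate $\Lambda^*,\Sigma^*,\Gamma^*$ to $\Lambda,\Sigma,\Gamma$. Put $V\coloneqq U^{1/4}$ and $\varrho\coloneqq\rho^{1/4}$, so that $V\ge1$ and $1+\|w\|\le2V(w)$. Fix $\mu\in(0,\psi)$, with $\mu\alpha_0>2$ if $\delta=1$. Throughout, $k_0$ is a sufficiently large index and $C$ is a constant that may change from line to line. Both depend only on the model, $\alpha_0$, $\delta$ and $w_0$, and \emph{never on $B$}. Bounds for scalar functions are applied entrywise to vectors and matrices.

\begin{lemma}\label{lem:weights}
If $1\le p\le4$ and $|f|\le V^p$, then for all $n\ge0$ and $\theta,\theta'\in\Theta$,
\[
|\SFP_\theta^nf-\nu_\theta f|\le C\varrho^nV^p,\qquad
|\SFP_\theta f|\le CV^p,\qquad
|\SFP_\theta f-\SFP_{\theta'}f|\le C\|\theta-\theta'\|^{p/4}V^p .
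\]
\end{lemma}

\begin{proof}
If $\lambda$ is a difference of two probability measures, H\"older's inequality gives $|\lambda f|\le2(|\lambda|U)^{p/4}$, and $|\lambda|U=\sup_{|g|\le U}|\lambda g|$. So the first and third bounds follow from Assumption~\ref{as:chain}(ii) and (iii). The second follows from the first with $n=0$ and $n=1$.
\end{proof}

\begin{lemma}\label{lem:poisson}
There are functions $h_\theta:\calW\to\Real^d$ such that
\[
h_\theta-\SFP_\theta h_\theta=G(\cdot,\theta)-\bar G(\theta),\qquad
\|h_\theta\|\le CV,\qquad
\|h_\theta-h_{\theta'}\|\le C\|\theta-\theta'\|V^4 .
\]
\end{lemma}

\begin{proof}
Let $\SFR_\theta f\coloneqq\sum_{n\ge0}(\SFP_\theta^nf-\SFP_\theta^nf(w_0))$. By Lemma~\ref{lem:weights}, $|f|\le V^p$ implies $|\SFR_\theta f|\le CV^p$. This operator annihilates constants, and telescoping gives
\[
(I-\SFP_\theta)\SFR_\theta f=f-\nu_\theta f,\qquad \SFR_\theta(I-\SFP_\theta)f=f-f(w_0).
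\]
Hence $h_\theta\coloneqq\SFR_\theta G(\cdot,\theta)$ has the first two properties. Since $h_{\theta'}(w_0)=0$, we also have $h_{\theta'}=\SFR_\theta(I-\SFP_\theta)h_{\theta'}$, and therefore
\[
h_\theta-h_{\theta'}=\SFR_\theta\bigl[G(\cdot,\theta)-G(\cdot,\theta')+(\SFP_\theta-\SFP_{\theta'})h_{\theta'}\bigr].
\]
The bracket has norm at most $C\|\theta-\theta'\|V^4$ by Assumptions~\ref{as:chain}(iii) and~\ref{as:G}.
\end{proof}

\begin{lemma}\label{lem:chung}
Let $b_k>0$ with $k^2b_k$ nondecreasing. If $s_{k_0}\le b_{k_0}$ and $s_{k+1}\le(1-\mu\alpha_k)s_k+\alpha_kb_k$ for $k\ge k_0$, then $s_k\le Cb_k$ for $k\ge k_0$.
\end{lemma}

\begin{proof}
By the choice of $\mu$, there is $\kappa\in(0,1)$ with $2/k\le(\mu-\kappa)\alpha_k\le\mu\alpha_k\le1$ for $k\ge k_0$. If $\kappa s_k\le b_k$, then $\kappa s_{k+1}\le(1-2/k)b_k\le k^2b_k/(k+1)^2\le b_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:compare}
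For $k\ge k_0$ we have $\|I+\alpha_k\Lambda\|\le1-\mu\alpha_k$ and, for all $x\in\Theta$ and $z\in\Real^d$,
\begin{equation}\label{eq:compare}
\|x+\alpha_k\bar G(x)-(I+\alpha_k\Lambda)z\|\le(1-\mu\alpha_k)\|x-z\|+C\alpha_k\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\psi'\in(\mu,\psi)$. Expanding the square shows that, for large $k$,
\begin{equation}\label{eq:inward}
y\tp v\le-\psi'\|y\|^2\ \text{ and }\ \|v\|\le C\|y\|
\quad\Longrightarrow\quad\|y+\alpha_kv\|\le(1-\mu\alpha_k)\|y\| .
\end{equation}
Assumption~\ref{as:mean} at $\theta=\tau y$, with $\tau\downarrow0$, gives $y\tp\Lambda y\le-\psi\|y\|^2$ for every $y\in\Real^d$. Taking $v=\Lambda y$ in \eqref{eq:inward} proves the first claim.

Now let $y\coloneqq x-z$ and $v\coloneqq\bar G(x)-\Lambda z$, so that the left side of \eqref{eq:compare} is $\|y+\alpha_kv\|$. Because $\Theta$ is bounded, Assumption~\ref{as:mean}(iii) gives $\|\bar G(x)\|\le C\|x\|$. Let $\eta\in(0,1)$. If $\|z\|\le\eta\|y\|$, then $(1-\eta)\|y\|\le\|x\|\le2\|y\|$. Hence $\|v\|\le C\|y\|$ and
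\[
y\tp v=x\tp\bar G(x)-z\tp\bar G(x)-y\tp\Lambda z\le-\bigl(\psi(1-\eta)^2-C\eta\bigr)\|y\|^2 ,
\]
with $C$ independent of $\eta$. Fix $\eta$ small enough for \eqref{eq:inward} to apply. In the remaining case $\|z\|>\eta\|y\|$, we have $\|x\|\le(1+\eta^{-1})\|z\|$. Then \eqref{eq:compare} follows from the first claim, Assumption~\ref{as:mean}(iii) and the identity $y+\alpha_kv=(I+\alpha_k\Lambda)y+\alpha_k(\bar G(x)-\Lambda x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For $k\ge1$ and $t$ in batch $k$, define
\[
D_t\coloneqq h_{\theta_k}(W_{t+1})-\SFP_{\theta_k}h_{\theta_k}(W_t),\qquad
\xi_k\coloneqq\frac1{\sqrt B}\sum_{t=kB}^{(k+1)B-1}D_t .
\]
Then $D_t$ is $\F_{t+1}$-measurable, $\E[D_t\mid\F_t]=0$ and $\E\|D_t\|^4\le C$. Burkholder's inequality for martingale differences \citep[Theorem~2.10]{HallHeyde80} states that $\E\|\sum_tD_t\|^4\le C\E(\sum_t\|D_t\|^2)^2$. It gives $\E\|\xi_k\|^4\le C$. Let
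\[
Y_1\coloneqq0,\qquad Y_{k+1}\coloneqq(I+\alpha_k\Lambda)Y_k+\alpha_k\xi_k,\qquad
\Psi_k\coloneqq\theta_k-Y_k/\sqrt B .
\]
The vector $Y_k$ is centered and $\F_{kB}$-measurable, and $\E[\xi_k\mid\F_{kB}]=0$. Thus $\E\|Y_{k+1}\|^2\le(1-\mu\alpha_k)\E\|Y_k\|^2+C\alpha_k^2$ for $k\ge k_0$, while $\E\|Y_k\|^2\le C$ for $k\le k_0$. By Lemma~\ref{lem:chung},
\begin{equation}\label{eq:Y2}
\E\|Y_k\|^2\le C\alpha_k\qquad(k\ge1).
\end{equation}

Put $\varepsilon\coloneqq\frac18$ if $\delta=1$, and $\varepsilon\coloneqq\min\{\frac18,1-\delta\}$ otherwise. We will show that, for $K\ge k_0$ and $u\in\Real^d$,
\begin{gather}
\E\|\Psi_K\|\le C\bigl((\alpha_K/B)^{3/4}+\alpha_K\bigr),\label{eq:goal1}\\
\bigl|\E\exp(iK^{\delta/2}u\tp Y_K)-\exp(-\tfrac12u\tp\Gamma u)\bigr|\le C(1+\|u\|^3)\,\alpha_K^\varepsilon .\label{eq:goal2}
\end{gather}
These two bounds imply the theorem. Indeed, let $K=\lfloor T/B\rfloor$. The condition on $B$ gives $K\to\infty$, $B^{1-\delta}T^\delta\sim BK^\delta$ and $B\alpha_K\sim\alpha_0B^{1+\delta}T^{-\delta}\to0$. In the decomposition
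\[
(BK^\delta)^{1/2}\theta_K=K^{\delta/2}Y_K+(BK^\delta)^{1/2}\Psi_K,
\]
the first term converges in law to $\mathcal{N}(0,\Gamma)$ by \eqref{eq:goal2} and L\'evy's continuity theorem. By \eqref{eq:goal1}, the second has expected norm at most $C(\alpha_K^{1/4}+(B\alpha_K)^{1/2})$, which tends to zero.

\subsection{Analysis of $\Psi_k$}

Let $b_k\coloneqq(\alpha_k/B)^{3/4}+\alpha_k$, and define
\[
H_k\coloneqq\frac{\alpha_k}{B}h_{\theta_k}(W_{kB}),\qquad z_k\coloneqq\frac{Y_k}{\sqrt B}-H_k .
\]
Then $\E\|H_k\|^2\le C\alpha_k^2/B^2$, and so $\E\|z_k\|^2\le C\alpha_k/B$ by \eqref{eq:Y2}. For $t$ in batch $k$, Lemma~\ref{lem:poisson} gives $G(W_t,\theta_k)=\bar G(\theta_k)+D_t+h_{\theta_k}(W_t)-h_{\theta_k}(W_{t+1})$. Summing over the batch, we find
\begin{gather}
\theta_k+\Delta_k-z_{k+1}=\theta_k+\alpha_k\bar G(\theta_k)-(I+\alpha_k\Lambda)z_k+r_k,\label{eq:identity}\\
r_k\coloneqq M_k-\alpha_k\Lambda H_k+\frac1B\bigl(\alpha_{k+1}h_{\theta_{k+1}}-\alpha_kh_{\theta_k}\bigr)(W_{(k+1)B}).\nonumber
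\end{gather}
The projection does not increase the distance to any point of $\Theta$. It also moves $\theta_k+\Delta_k$ by at most $\|\Delta_k\|$, because $\theta_k\in\Theta$. Hence \eqref{eq:identity} and Lemma~\ref{lem:compare} give, for $k\ge k_0$,
\begin{equation}\label{eq:pathwise}
\begin{split}
\|\theta_{k+1}-z_{k+1}\|\le{}&(1-\mu\alpha_k)\|\theta_k-z_k\|\\
&+C\alpha_k\|z_k\|^2+\|\Delta_k\|\ind\{z_{k+1}\notin\Theta\}+\|r_k\| .
\end{split}
\end{equation}
We claim that each term on the second line has mean at most $C\alpha_kb_k$. This is clear for the first. For the other two, let $\bar V$ be the average of $V(W_t)$ over batch $k$, so that $\E\bar V^4\le C$ and $\|\Delta_k\|\le C\alpha_k\bar V+\|M_k\|$.

Since $0$ is interior to $\Theta$, Chebyshev's inequality gives $\pr(z_{k+1}\notin\Theta)\le C\alpha_k/B$. By H\"older's inequality and Assumption~\ref{as:M}, the second term has mean at most $C\alpha_k(\alpha_k/B)^{3/4}+C\alpha_k^2$.

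For the third term, write $V_+\coloneqq V(W_{(k+1)B})$. We use Lemma~\ref{lem:poisson} with $\|\theta_{k+1}-\theta_k\|\le\|\Delta_k\|$, and then distinguish the cases $V_+>\alpha_k^{-1/4}$ and $V_+\le\alpha_k^{-1/4}$:
\begin{align*}
\|(h_{\theta_{k+1}}-h_{\theta_k})(W_{(k+1)B})\|
&\le C\min\{V_+,\|\Delta_k\|V_+^4\}\\
&\le C\bigl(\alpha_k^{3/4}V_+^4+\alpha_k^{3/4}\bar VV_+^3+\alpha_k^{-1}\|M_k\|\bigr).
\end{align*}
The right side has mean at most $C\alpha_k^{3/4}$. As $|\alpha_{k+1}-\alpha_k|\le\alpha_k/k\le C\alpha_k^2$, it follows that $\E\|r_k\|\le C(\alpha_k^2+\alpha_k^{7/4}/B)$. This proves the claim.

Take expectations in \eqref{eq:pathwise}. Since $\E\|\theta_{k_0}-z_{k_0}\|\le C$ and $b_{k_0}\ge\alpha_{k_0}$, Lemma~\ref{lem:chung} yields $\E\|\theta_k-z_k\|\le Cb_k$. This proves \eqref{eq:goal1}, because $\Psi_k=\theta_k-z_k-H_k$. Together with \eqref{eq:Y2} and the boundedness of $\Theta$, it also gives
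\begin{equation}\label{eq:consistent}
\E\|\theta_k\|\le C\alpha_k^{1/2}\qquad(k\ge1).
\end{equation}

\subsection{Analysis of $\xi_k$}

For $k\ge k_0$, let $m\coloneqq\lceil\alpha_k^{-1/4}\rceil\le k/2$. We show that, seen from $m$ batches earlier, $\xi_k$ has covariance close to $\Sigma$:
\begin{equation}\label{eq:variance}
\E\bigl\|\E[\xi_k\xi_k\tp-\Sigma\mid\F_{(k-m)B}]\bigr\|\le C\alpha_k^{1/8}.
\end{equation}
The $D_t$ are conditionally orthogonal, and $(k-m)B\le t-m$ for $t$ in batch $k$. It therefore suffices to prove the same bound for $\E\|\E[D_tD_t\tp-\Sigma\mid\F_{t-m}]\|$ for each such $t$.

We have $\E[D_tD_t\tp\mid\F_t]=F_{\theta_k}(W_t)$, where
\[
F_\theta\coloneqq\SFP_\theta(h_\theta h_\theta\tp)-(\SFP_\theta h_\theta)(\SFP_\theta h_\theta)\tp\succeq0,\qquad\|F_\theta\|\le CV^2 .
\]
Omit the subscript when $\theta=0$, and put $g\coloneqq G(\cdot,0)$. Then $\nu g=0$, $\SFP h=h-g$, and $h$ differs from $\sum_{l\ge0}\SFP^lg$ by a constant. Hence
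\[
\nu F=\nu(gh\tp+hg\tp-gg\tp)=\Sigma .
\]
In particular, $\Sigma\succeq0$. By Lemma~\ref{lem:weights}, the functions $f_n\coloneqq\SFP^nF-\Sigma$ satisfy $\|f_n\|\le C\varrho^nV^2$. Moreover,
\begin{equation}\label{eq:holder}
\|F_\theta-F\|\le C\|\theta\|^{1/4}V^3,\qquad
\|(\SFP_\theta-\SFP)f_n\|\le C\varrho^n\|\theta\|^{1/4}V^3 .
\end{equation}
The second bound follows from Lemma~\ref{lem:weights}, as $\Theta$ is bounded. For the first, Lemma~\ref{lem:poisson} gives $\|h_\theta-h\|\le C\min\{V,\|\theta\|V^4\}\le C\|\theta\|^{1/4}V^2$. In the definition of $F_\theta$, replace $h_\theta$ by $h$ and then $\SFP_\theta$ by $\SFP$, using the second and third bounds of Lemma~\ref{lem:weights} in turn.

Write $\vartheta_s\coloneqq\theta_{\lfloor s/B\rfloor}$. Telescoping $f_{t-s}(W_s)$ from $s=t-m$ to $s=t$ shows that
\begin{equation}\label{eq:telescope}
\begin{split}
&\E[D_tD_t\tp-\Sigma\mid\F_{t-m}]=f_m(W_{t-m})\\
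&\qquad+\E\Bigl[(F_{\vartheta_t}-F)(W_t)+\sum_{s=t-m}^{t-1}(\SFP_{\vartheta_s}-\SFP)f_{t-1-s}(W_s)\Bigm|\F_{t-m}\Bigr].
\end{split}
\end{equation}
For $t-m\le s\le t$ we have $\lfloor s/B\rfloor\ge k/2$. So H\"older's inequality and \eqref{eq:consistent} give $\E[\|\vartheta_s\|^{1/4}V(W_s)^3]\le C\alpha_k^{1/8}$. By \eqref{eq:holder}, the expected norm of \eqref{eq:telescope} is at most $C(\varrho^m+\alpha_k^{1/8})\le C\alpha_k^{1/8}$. This proves \eqref{eq:variance}.

\subsection{Analysis of $Y_k$}

Let $\varphi_k(u)\coloneqq\E e^{iu\tp Y_k}$ and $\gamma_k(u)\coloneqq\exp(-\frac12k^{-\delta}u\tp\Gamma u)$. We show that these functions obey nearly the same recursion. For $k\ge k_0$ and $u\in\Real^d$, put $v\coloneqq(I+\alpha_k\Lambda)\tp u$ and $a\coloneqq\alpha_ku$. Then $u\tp Y_{k+1}=v\tp Y_k+a\tp\xi_k$ and $\|v\|\le(1-\mu\alpha_k)\|u\|$. Taylor's formula gives
\[
e^{ia\tp\xi_k}-e^{-a\tp\Sigma a/2}=ia\tp\xi_k-\tfrac12a\tp(\xi_k\xi_k\tp-\Sigma)a+O\bigl(\|a\|^3(1+\|\xi_k\|^3)\bigr).
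\]
Multiply by $e^{iv\tp Y_k}$ and take expectations. The linear term vanishes. In the quadratic term, replace $Y_k$ by $Y_{k-m}$ and apply \eqref{eq:variance}. The difference $Y_k-Y_{k-m}=\sum_{j=k-m}^{k-1}\alpha_j(\Lambda Y_j+\xi_j)$ has $L^2$ norm at most $Cm\alpha_k\le C\alpha_k^{3/4}$. By the Cauchy--Schwarz inequality, the replacement thus costs at most $C\|a\|^2\|u\|\alpha_k^{3/4}$. Altogether,
\begin{equation}\label{eq:phi}
\bigl|\varphi_{k+1}(u)-\varphi_k(v)e^{-a\tp\Sigma a/2}\bigr|\le C\alpha_k^2\|u\|^2\bigl(\alpha_k^{1/8}+\|u\|\alpha_k^{3/4}\bigr).
\end{equation}

Since $y\tp\Lambda y\le-\psi\|y\|^2$, the integrand in \eqref{eq:Gamma} decays exponentially. Integrating its derivative gives $\alpha_0(\Lambda\Gamma+\Gamma\Lambda\tp)+\alpha_0^2\Sigma=-\iota\Gamma$. Therefore
\begin{align*}
k^{-\delta}(I+\alpha_k\Lambda)\Gamma(I+\alpha_k\Lambda)\tp+\alpha_k^2\Sigma
&=(k^{-\delta}-\iota k^{-2\delta})\Gamma+O(\alpha_k^3)\\
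&=(k+1)^{-\delta}\Gamma+O(\alpha_k^{2+\varepsilon}).
\end{align*}
The last step holds because the two coefficients of $\Gamma$ differ by $O(k^{-3})$ if $\delta=1$ and by $O(k^{-1-\delta})$ if $\delta<1$. As $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, we obtain
\begin{equation}\label{eq:gamma}
\bigl|\gamma_{k+1}(u)-\gamma_k(v)e^{-a\tp\Sigma a/2}\bigr|\le C\alpha_k^{2+\varepsilon}\|u\|^2 .
\end{equation}

Fix $R>0$ and define
\[
q_k\coloneqq\sup_{0<\|u\|\le R}\frac{|\varphi_k(u)-\gamma_k(u)|}{\|u\|^2}.
\]
We have $q_{k_0}\le C$, because $Y_{k_0}$ is centered and satisfies \eqref{eq:Y2}. By \eqref{eq:phi} and \eqref{eq:gamma},
\[
q_{k+1}\le(1-\mu\alpha_k)q_k+C\alpha_k\bigl(\alpha_k^{1+\varepsilon}+R\alpha_k^{7/4}\bigr).
\]
Lemma~\ref{lem:chung} gives $q_K\le C(\alpha_K^{1+\varepsilon}+R\alpha_K^{7/4})$, with $C$ independent of $R$. For $u\ne0$, take $R=K^{\delta/2}\|u\|$. The left side of \eqref{eq:goal2} is then at most
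\[
R^2q_K\le C\bigl(\|u\|^2\alpha_K^\varepsilon+\|u\|^3\alpha_K^{1/4}\bigr).
\]
This proves \eqref{eq:goal2} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Additional Details about Assumption~\ref{as:chain}}\label{app:examples}

Two examples support Remark~\ref{rem:reading}. In both, $d=B=1$, $M_k=0$, $\delta=\frac34$, $\alpha_0=\frac14$ and $\bar G(\theta)=-\theta$.

\medskip\noindent\textbf{Compactness of $\Theta$ is not enough.}
Take $\Theta=[-1,1]\cup[3,4]$, $G(w,\theta)=-\theta$ and $\theta_0=3$. The point of $\Theta$ nearest to $3-3\alpha_k$ is $3$, so the iterate never moves.

\medskip\noindent\textbf{Condition (iv) for deterministic parameter sequences is not enough.}
Take $\Theta=[-1,1]$, $w=(x,s,s')\in[1,\infty)\times\{\pm1\}^2$ and $G(w,\theta)=xs-\theta$. Under $\SFP_\theta$ the next state is $(x^+,\sigma,s)$, where $\sigma$ is a fresh fair sign. Independently, $x^+=1.1x$ with probability $(1+\theta s')/2$, and otherwise $x^+$ is reset to $1$. Assumptions~\ref{as:chain}(iii) and~\ref{as:G} are immediate.

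Along any deterministic parameter sequence, the resets after the first two transitions are independent and have probability $\frac12$. Since $1.1^4<2$, condition (iv) holds uniformly over such sequences. Two copies with the same $\theta$ and the same randomness merge at the first of these resets. Hence, for $|f|\le U$,
\[
|\SFP_\theta^nf(w)-\SFP_\theta^nf(\tilde w)|\le C(1.1^4/2)^n\bigl(U(w)+U(\tilde w)\bigr),
\]
which together with the moment bound gives condition (ii). Under $\nu_\theta$ the sign $s$ is fair and independent of $x$, so $\bar G(\theta)=-\theta$.

Now run \eqref{eq:SA} from $\theta_0=1$ and $W_0=(x_0,1,1)$, with $x_0$ so large that $\alpha_k(1.1^kx_0-1)\ge2$ for all $k\ge0$. If $\theta_k=s_k'$ and $x_k=1.1^kx_0$, then no reset occurs, and the projection gives $\theta_{k+1}=s_k=s'_{k+1}$. By induction $|\theta_k|=1$ for all $k$, although $\theta^*=0$.

\end{document}
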